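# The Joint Law of the Average and the Terminal Value of a Martingale, and Robust Prices of Asian Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which joint laws the time average and the terminal value of a martingale can have. They are exactly the couplings with equal means that satisfy the barycentre dispersion condition. Each of them is realised by running sticky particle dynamics backwards in time, and the resulting martingale is the unique one whose running averages are smallest in convex order. For any payoff and any finite number of given marginals, this turns the robust pricing of an Asian option into a linear programme with one additional coordinate per maturity. For two maturities and a convex payoff we identify the form of the cheapest models, and for the straddle we determine exactly when late transport is optimal.

## 1 Introduction

Robust pricing asks for the range of values that an exotic option can take over all martingale models calibrated to given call prices. When the payoff depends on the path only through a few statistics, the problem becomes static as soon as one knows which joint laws these statistics can have. The purpose of this article is to answer that question for the time average.

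The question arises from the work of Engström, Källblad and Karlsson [8]. They solve multi-marginal martingale optimal transport (MOT) problems numerically by adjoining a memory process to the price and propagating the law of the pair over many time steps, most of which carry no marginal constraint. Two of their main examples of memory processes are the running maximum and the running average. For the maximum, the laws that the pair can reach in continuous time were characterised by Rogers [17], and explicit price bounds go back to Hobson [10]. We know of no such description for the average, and the Asian option with several given marginals is the one experiment in [8] that has no theoretical benchmark.

The difficulty is that the average is not invariant under time changes, so that Skorokhod embeddings do not apply directly. Stebegg [19] treated convex payoffs and showed that, given one marginal, the cheapest model stays constant until maturity. For two marginals he showed by an example that such *late transport* need not be optimal. He also showed that a minimiser may be taken constant between the two maturities, which leaves its behaviour before the first maturity to be determined. Cox and Källblad [4] treated general functions of the average, given one marginal, by dynamic programming for measure-valued martingales.

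Our main result is that an integrable pair $(A,Y)$ has the law of $\big(\int_0^1S_t\,dt,\ S_1\big)$ for some martingale $S$ if and only if
$$
\mathbb E[Y-A]=0\qquad\text{and}\qquad \mathbb E\big[(Y-A)\chi_{\{A\ge k\}}\big]\ge0,\quad k\in\mathbb R. \tag{1}
$$
The martingale is explicit, and a conditional version of (1) covers any number of maturities. We draw three consequences for pricing.

- The multi-marginal problem is equivalent to a linear programme without intermediate time steps, whose dual variables yield explicit pathwise hedges.
- If the laws of the average and of the terminal value are both given, then for a convex function of a linear combination of the two, one price bound is a classical optimal transport (OT) bound and the other is a bi-marginal MOT bound.
- Given two maturities, the lower bound for every convex payoff requires only one jump besides those at the maturities, and this jump occurs at the very beginning.

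Several ingredients are known. The inequality in (1) is the *barycentre dispersion assumption*, introduced by Wiesel [21] as a tool for proving stability of MOT and studied further by Jourdain and Margheriti [12]. Its necessity is the infinitesimal form of the fact that the running averages of a martingale increase in convex order; see Carr, Ewald and Xiao [3] and Hirsch et al. [9]. Our construction is the time reversal of the sticky particle dynamics of E, Rykov and Sinai [7] and Brenier and Grenier [2], in the convex envelope form used by Natile and Savaré [15]. For the description of sticky velocities as conditional expectations and backward martingales, see Dermoune [6] and Moutsinga [14]. The sufficiency of (1), the extremal property of the construction and the pricing results appear to be new.

Section 2 sets up the problem. Section 3 contains the characterisation, first for one period and then for several. Section 4 treats hedging and discrete monitoring, and Section 5 applies the results to specific options, including the Asian straddle of [8].

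### Notation and conventions

We write $\chi_B$ for the indicator of a set $B$, $q_\nu$ for the left-continuous quantile function of a law $\nu$, and $\le_{cx}$ for the convex order. Increasing means non-decreasing. An *upper set* is a set of the form $\emptyset$, $\mathbb R$, $(k,\infty)$ or $[k,\infty)$. A *martingale pair* is an integrable pair $(M,Y)$ with $\mathbb E[Y|M]=M$. All given laws have finite first moments, and the interest rate is zero.

## 2 Problem formulation and background

### 2.1 Problem formulation for payoffs depending on averages

Fix maturities $0=t_0<t_1<\dots<t_n$ and marginals $\mu_0\le_{cx}\dots\le_{cx}\mu_n$. A *model* is a martingale $(S_t)_{t\in[0,t_n]}$, on some filtered probability space, with $S_{t_i}\sim\mu_i$ for every $i$. Its paths have one-sided limits everywhere and are right-continuous except possibly at the maturities. Thus the price may jump immediately after a maturity, which is the continuous-time counterpart of the early transport of [8]. Set
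$$
Y_i=S_{t_i},\qquad L_i=t_i-t_{i-1},\qquad A_i=\frac1{L_i}\int_{t_{i-1}}^{t_i}S_t\,dt,\qquad Z_i=(Y_0,A_1,Y_1,\dots,A_i,Y_i).
$$
For a Borel payoff $\phi:\mathbb R^{2n+1}\to\mathbb R$ such that the expectations exist, the lower price bound is
$$
P(\phi)=\inf_{\text{models}}\mathbb E[\phi(Z_n)]. \tag{2}
$$
The upper bound is $-P(-\phi)$.

### 2.2 Financial examples

**Example 2.1 (Average price and average strike options).** The average over the whole contract is $\bar A=t_n^{-1}\sum_iL_iA_i$. Hence every payoff $f(\bar A,S_{t_n})$ is of the above form. This includes $(\bar A-K)^+$, $(S_{t_n}-\bar A)^+$ and their digital versions.

**Example 2.2 (Discrete monitoring).** Let the maturities be integers and write $T=t_n$. We identify a discrete-time martingale with the model that is constant on each interval $[j,j+1)$, and call such models *discrete*. The arithmetic mean used in [8] is then $(T+1)^{-1}\big(\sum_iL_iA_i+Y_n\big)$.

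### 2.3 Barycentre dispersion and sticky particles

We call an integrable pair $(A,Y)$, or its law, *dispersive* if (1) holds. This is equivalent to
$$
\mathbb E[h(A)(Y-A)]\ge0\quad\text{for all bounded increasing }h, \tag{3}
$$
since such an $h$ is a constant plus a mixture of indicators of upper sets. By dominated convergence, it suffices to check (3) for $h$ with a bounded continuous derivative. Martingale pairs are dispersive.

Let $(A,Y)$ be dispersive. Let $F$ and $q$ be the distribution function and the quantile function of $A$. With $V$ uniform on $(0,1)$ and independent of $(A,Y)$, put $U=F(A-)+V\,(F(A)-F(A-))$. Then $U$ is uniform, $A=q(U)$, and $\mathbb E[Y|U]=m(U)$, where $m(u)=\mathbb E[Y|A=q(u)]$. For $u,t\in[0,1]$ define
$$
G(u)=\int_0^uq(v)\,dv,\qquad H(u)=\int_0^um(v)\,dv,\qquad \Phi_t=G-(1-t)H,
$$
and let $W_t$ be the greatest convex minorant of $\Phi_t$ on $[0,1]$. Recall that $W_t$ is continuous, agrees with $\Phi_t$ at $0$ and $1$, and is affine on each component of $\{W_t<\Phi_t\}$.

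These objects have a mechanical meaning, which motivates the construction but is not used in the proofs. Start particle $u$ at $q(u)$ with velocity $-m(u)$, and let colliding particles stick together while conserving momentum. After time $1-t$, particle $u$ is at $W_t'(u)$ [15]. Condition (1) says that after one unit of time all particles have merged at the origin.

## 3 Reformulation as a static OT problem

We first characterise the joint law over a single period, and then concatenate periods.

### 3.1 The joint law over one period

We say that a càdlàg martingale $(S_t)_{t\in[0,1]}$ *realises* a law $\pi$ on $\mathbb R^2$ if $\big(\int_0^1S_t\,dt,\ S_1\big)\sim\pi$. Its initial value may be random.

**Theorem 3.1.** *A law $\pi$ is realised by a martingale if and only if it is dispersive. In that case, with $(A,Y)\sim\pi$ and the notation of Section 2.3, the following hold.*

*(i) There is a càdlàg martingale $S$ realising $\pi$ such that $S_1=Y$ and*
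$$
\int_0^tS_s\,ds=W_t'(U)\quad\text{a.s.},\qquad t\in[0,1]. \tag{4}
$$

*(ii) If $\tilde S$ also realises $\pi$, then $\int_0^tS_s\,ds\le_{cx}\int_0^t\tilde S_s\,ds$ for every $t$. If the two integrals have the same law for every $t$, then $S$ and $\tilde S$ have the same law.*

*(iii) The law $\pi$ is realised by a martingale with deterministic initial value if and only if $\mathbb E[(Y-A)\chi_B(A)]>0$ for every upper set $B$ with $0<\mathbb P(A\in B)<1$.*

We call $S$ the *sticky martingale* of $\pi$. Necessity rests on the following lemma, which is proved in the appendix.

**Lemma 3.2.** *(a) Let $s:[0,1]\to\mathbb R$ be bounded and measurable, and let $h\in C^1(\mathbb R)$. Put $a_t=t^{-1}\int_0^ts_r\,dr$ and $\theta_t=t\,h(a_t)$, with $\theta_0=0$. Then $\theta$ is Lipschitz and*
$$
h(a_1)(s_1-a_1)=\int_0^1\theta_t'\,(s_1-s_t)\,dt+\int_0^1h'(a_t)(s_t-a_t)^2\,dt. \tag{5}
$$

*(b) Let $S$ be a càdlàg $(\mathcal F_t)$-martingale on $[0,1]$ and let $\mathcal G\subseteq\mathcal F_0$ be a $\sigma$-field. Then the conditional law of $\big(\int_0^1S_t\,dt,\ S_1\big)$ given $\mathcal G$ is almost surely dispersive.*

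*Proof of Theorem 3.1.* Necessity is Lemma 3.2(b). Let $(A,Y)$ be dispersive.

*Step 1: the end points.* Fix $u\in(0,1)$ and let $k=q(u)$. Then $u\in[F(k-),F(k)]$, and $G-H$ is affine on this interval. Its values at the two ends are $\mathbb E[(Y-A)\chi_{\{A\ge k\}}]$ and $\mathbb E[(Y-A)\chi_{\{A>k\}}]$. Hence $G-H\ge0$, and $G-H$ vanishes at $0$ and $1$. It follows that $W_0=0$. Since $G$ is convex, we also have $W_1=G$.

*Step 2: a filtration.* A *$t$-block* is a maximal open subinterval of $(0,1)$ on which $W_t$ is affine. The $t$-blocks are disjoint, and $W_t=\Phi_t$ outside their union. We claim that, for $s<t$, every $t$-block $(l,r)$ is contained in an $s$-block.

We first check that $\Phi_s$ lies above its chord over $[l,r]$. If $t=1$, then $q$, and hence $m$, is constant on $(l,r)$, so $\Phi_s$ is affine there. If $t<1$, then
$$
\Phi_t=\rho\,\Phi_s+(1-\rho)\,G,\qquad\rho=\frac{1-t}{1-s}\in(0,1).
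$$
On $[l,r]$ the function $\Phi_t$ lies above its chord, which is $W_t$, while $G$ lies below its chord. So $\Phi_s$ lies above its chord.

The chord of $W_s$ over $[l,r]$ lies below that of $\Phi_s$, and therefore below $\Phi_s$. Replacing $W_s$ by its chord on $[l,r]$ thus gives a convex minorant of $\Phi_s$ which is at least $W_s$. By maximality, $W_s$ is affine on $[l,r]$, as claimed.

Let $\mathcal F_t$ consist of the events $\{U\in C\}$, where $C$ is a Borel set that contains or misses each $t$-block. By the claim, $(\mathcal F_t)$ is a filtration. For a function $\Psi$ on $[0,1]$, let $\mathcal I_t\Psi$ be obtained by replacing $\Psi$ with its chord on each $t$-block. The operator $\mathcal I_t$ is linear and order preserving. Conditioning on $\mathcal F_t$ averages over the $t$-blocks, so for $\Psi=\int_0^\cdot\psi$ with $\psi$ integrable,
$$
\mathcal I_t\Psi(u)=\mathbb E\big[\chi_{\{U\le u\}}\,\mathbb E[\psi(U)|\mathcal F_t]\big]. \tag{6}
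$$
In particular, since $W_t=\mathcal I_t\Phi_t$,
$$
R_t:=W_t'(U)=\mathbb E[A-(1-t)Y\,|\,\mathcal F_t]. \tag{7}
$$

*Step 3: the evolution in time.* For all $s,t\in[0,1]$, convexity of $W_s$ gives
$$
W_s\le\mathcal I_tW_s\le\mathcal I_t\Phi_s=W_t+(s-t)\,\mathcal I_tH.
$$
Using this also with $s$ and $t$ exchanged, we obtain for $s<t$
$$
(t-s)\,\mathcal I_tH\le W_t-W_s\le(t-s)\,\mathcal I_sH.
$$
Thus $t\mapsto\mathcal I_tH(u)$ is bounded and decreasing. Taking Riemann sums and using $W_0=0$ yields
$$
W_t(u)=\int_0^t\mathcal I_sH(u)\,ds. \tag{8}
$$

*Step 4: proof of (i).* Let $S$ be a càdlàg version of $\mathbb E[Y|\mathcal F_{t+}]$ for $t<1$, and put $S_1=Y$. This is a càdlàg martingale on $[0,1]$. For all but countably many $t$ we have $S_t=\mathbb E[m(U)|\mathcal F_t]$ almost surely. By (6), (8) and Fubini's theorem,
$$
\mathbb E\Big[\chi_{\{U\le u\}}\int_0^tS_s\,ds\Big]=W_t(u)=\mathbb E\big[\chi_{\{U\le u\}}R_t\big],\qquad u\in[0,1].
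$$
Both $\int_0^tS_s\,ds$ and $R_t$ are almost surely equal to functions of $U$, so (4) follows. For $t=1$ it reads $\int_0^1S_s\,ds=q(U)=A$. This proves (i), and with it sufficiency.

*Step 5: proof of (ii).* Write $\tilde R_t=\int_0^t\tilde S_s\,ds$, $\tilde A=\tilde R_1$ and $\tilde Y=\tilde S_1$. Fix $t\in(0,1)$ and let $\hat A$ be the average of $\tilde S$ over $[t,1]$, so that $\tilde A=\tilde R_t+(1-t)\hat A$. By Lemma 3.2(b), the pair $(\hat A,\tilde Y)$ is conditionally dispersive given $\tilde R_t$. Hence $\mathbb E[(\tilde Y-\hat A)\chi_B(\tilde A)]\ge0$ for every upper set $B$. Since $(\tilde A,\tilde Y)\sim\pi$, this can be written as
$$
\mathbb E\big[(A-(1-t)Y)\chi_B(A)\big]\le\mathbb E\big[\tilde R_t\,\chi_B(\tilde A)\big]. \tag{9}
$$

The function $W_t'$ is increasing, and by Step 2 it is constant on every open interval on which $q$ is constant. Therefore $R_t=r_t(A)$ for a Borel function $r_t$, and for each $k$ there is an upper set $B$ with $\{R_t>k\}=\{A\in B\}$ almost surely. By (7) and (9),
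$$
\mathbb E[(R_t-k)^+]=\mathbb E\big[(A-(1-t)Y-k)\chi_B(A)\big]\le\mathbb E\big[(\tilde R_t-k)\chi_B(\tilde A)\big]\le\mathbb E[(\tilde R_t-k)^+].
$$
As the means agree, $R_t\le_{cx}\tilde R_t$.

If the laws agree, the last inequality is an equality. Then $\{\tilde R_t>k\}\subseteq\{r_t(\tilde A)>k\}\subseteq\{\tilde R_t\ge k\}$ almost surely for all rational $k$, which means that $\tilde R_t=r_t(\tilde A)$. A càdlàg path is determined by its terminal value and its integrals up to rational times. So, if the laws agree for every $t$, then $\tilde S$ is the same function of $(\tilde A,\tilde Y)$ as $S$ is of $(A,Y)$.

*Step 6: proof of (iii).* Suppose that $\mathbb E[(Y-A)\chi_B(A)]=0$ for an upper set with $0<\mathbb P(A\in B)<1$. The left-hand side of (9) is then $t\,\mathbb E[A\chi_B(A)]$. Divide by $t$ and let $t\downarrow0$. Since $\tilde R_t/t\to\tilde S_0$ in $L^1$,
$$
\mathbb E[\tilde S_0\chi_B(\tilde A)]\ge\mathbb E[A\chi_B(A)]>\mathbb E[A]\,\mathbb P(A\in B),
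$$
so $\tilde S_0$ is not deterministic.

Conversely, assume the strict inequalities. If $A$ is constant, every $\mathcal F_t$ is trivial. Otherwise Step 1 gives $G>H$ on $(0,1)$. As $t\downarrow0$, we have $\Phi_t\to G-H$ and $W_t\to0$ uniformly. Given $\delta>0$, the interval $[\delta,1-\delta]$ therefore lies in a single $t$-block for small $t$. Hence $\mathcal F_{0+}$ is trivial and $S_0$ is deterministic. ∎

**Example 3.3.** Let $Y$ be centred and $A=\vartheta Y$ with $\vartheta\in(0,1)$. Then $W_t=(t-1+\vartheta)^+H$, so the sticky martingale waits at $0$ and jumps to $Y$ at time $1-\vartheta$. Late and early transport are the limiting cases $\vartheta=0$ and $\vartheta=1$.

### 3.2 Several maturities and a linear programme

**Theorem 3.4.** *An integrable random vector $Z_n=(Y_0,A_1,Y_1,\dots,A_n,Y_n)$ has a law generated by a model if and only if*
$$
\begin{aligned}
&Y_i\sim\mu_i, && 0\le i\le n,\\
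&\mathbb E[A_i|Z_{i-1}]=\mathbb E[Y_i|Z_{i-1}]=Y_{i-1}, && 1\le i\le n,\\
&\mathbb E\big[(Y_i-A_i)\chi_{\{A_i\ge k\}}\,\big|\,Z_{i-1}\big]\ge0, && 1\le i\le n,\ k\in\mathbb R.
\end{aligned} \tag{10}
$$
*Consequently, problem (2) is equivalent to minimising $\mathbb E[\phi(Z_n)]$ over the laws on $\mathbb R^{2n+1}$ that satisfy the linear constraints (10).*

*Proof.* In a model, the first two lines of (10) are immediate. For the third, apply Lemma 3.2(b) on $[t_{i-1},t_i]$, with $S_{t_{i-1}}$ replaced by its right limit and $\mathcal G=\sigma(Z_{i-1})$.

Conversely, let $\pi^i_z$ be the conditional law of $(A_i,Y_i)$ given $Z_{i-1}=z$. Using (10) for rational $k$, we see that $\pi^i_z$ is dispersive for almost every $z$. The martingale laws form a Borel set of probability measures on the Skorokhod space $D[0,1]$, and the map sending such a law to the law it realises is Borel. By Theorem 3.1, its image is the set of dispersive laws. A Borel map between standard Borel spaces has a universally measurable right inverse on its image (the Jankov–von Neumann theorem [13, Theorem 18.1]). After a modification on a null set, we obtain a Borel kernel $z\mapsto Q^i_z$ of martingale laws such that $Q^i_z$ realises $\pi^i_z$ for almost every $z$.

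Draw $S_0$ from $\mu_0$. Given the path up to $t_{i-1}$, draw $\omega$ from $Q^i_{Z_{i-1}}$ and set $S_t=\omega((t-t_{i-1})/L_i)$ for $t\in(t_{i-1},t_i]$. By induction, $Z_i$ has the prescribed law. Conditionally on the past, $\omega$ is a martingale with mean $\mathbb E[Y_i|Z_{i-1}]=S_{t_{i-1}}$. Hence $S$ is a model. ∎

*Remark 3.5.* For the payoffs of Example 2.1, the conditioning on $Z_{i-1}$ in (10) may be replaced by conditioning on the state $\big(Y_{i-1},\sum_{j<i}L_jA_j\big)$ without changing the value. The argument is that of [8, Theorem 3.1]. The reduced constraints follow from (10) by the tower property, and drawing each $(A_i,Y_i)$ from its conditional law given the state restores (10) while preserving the law of every state. The programme thus keeps the sequential structure exploited in [8], with one stage per maturity instead of one per monitoring date.

## 4 Duality and discrete monitoring

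The multipliers of the inequalities in (10) are increasing functions of the average. The next result follows by the minimax argument of Beiglböck, Henry-Labordère and Penkner [1]. The proofs for this section are in the appendix.

**Theorem 4.1.** *Let $\mu_n$ be supported in a compact interval $I$, and let $\phi$ be bounded and lower semi-continuous on $I^{2n+1}$. Then the infimum in (2) is attained, and*
$$
P(\phi)=\sup\sum_{i=0}^n\int\lambda_i\,d\mu_i .
$$
*The supremum runs over continuous functions $\lambda_i,\Delta_i,h_i$, with $h_i$ increasing and continuously differentiable in its last argument, such that on $I^{2n+1}$*
$$
\sum_{i=0}^n\lambda_i(y_i)+\sum_{i=1}^n\Delta_i(z_{i-1})(y_i-y_{i-1})+\sum_{i=1}^nh_i(z_{i-1},a_i)(y_i-a_i)\le\phi(z_n). \tag{11}
$$
*Every such family yields a subhedge along each measurable $I$-valued path. One buys the European claims $\lambda_i(S_{t_i})$ and holds, at time $t\in(t_{i-1},t_i]$,*
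$$
\Delta_i(Z_{i-1})+\frac{t-t_{i-1}}{L_i}\;h_i\Big(Z_{i-1},\ \frac1{t-t_{i-1}}\int_{t_{i-1}}^tS_r\,dr\Big) \tag{12}
$$
*units of the underlying, the gains being defined by integration by parts.*

The linear programme is also the limit of the discrete-time problems considered in [8].

**Proposition 4.2.** *In the setting of Example 2.2, let $P^d(\phi)$ be the infimum in (2) over discrete models. If $\mu_n$ has finite variance and $\phi$ is $1$-Lipschitz for the $\ell^1$-norm, then*
$$
0\le P^d(\phi)-P(\phi)\le\sum_{i=1}^n\frac{\sqrt{\operatorname{Var}\mu_i-\operatorname{Var}\mu_{i-1}}}{L_i}.
$$

The constraints (10) do not involve the lengths $L_i$, and discrete models are càdlàg. Rescaling time therefore shows that, under these assumptions, allowing jumps immediately after the maturities does not affect the price bound.

## 5 Robust prices of Asian options

Throughout this section $\mu_0=\delta_{s_0}$.

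### 5.1 Monotone and martingale transport

Let $n=1$, and suppose that Asian calls are quoted for all strikes in addition to European calls. Then the law $\nu$ of $A=A_1$ and the law $\mu$ of $Y=Y_1$ are both given, and $\nu\le_{cx}\mu$ by Jensen's inequality.

**Theorem 5.1.** *Let $\nu\le_{cx}\mu$, let $\alpha,\beta>0$ and let $f$ be convex. Over the models with $A\sim\nu$ and $Y\sim\mu$, the following hold.*

*(i) The maximum of $\mathbb E[f(\alpha Y+\beta A)]$ is $\int_0^1f(\alpha q_\mu+\beta q_\nu)\,du$. Its infimum equals the infimum over martingale couplings of $\nu$ and $\mu$.*

*(ii) The minimum of $\mathbb E[f(\alpha Y-\beta A)]$ is $\int_0^1f(\alpha q_\mu-\beta q_\nu)\,du$. Its supremum equals the supremum over martingale couplings of $\nu$ and $\mu$.*

For instance, the sharp lower bound for the average strike call $(Y-A)^+$ is half the Wasserstein-1 distance between $\nu$ and $\mu$. Its sharp upper bound is half the forward start straddle bound of Hobson and Neuberger [11].

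The proof uses the following lemma. It is obtained in the appendix from the mass exchanges with which Wiesel [21] constructs martingale rearrangements.

**Lemma 5.2.** *For every dispersive pair $(A,Y)$ there is a martingale pair $(M,Y')$ with the same marginals such that*
$$
\mathbb P(M>a,\,Y'>y)\le\mathbb P(A>a,\,Y>y),\qquad a,y\in\mathbb R.
$$

*Proof of Theorem 5.1.* By Theorem 3.4, we are optimising over the dispersive couplings of $\nu$ and $\mu$. These include the martingale couplings. As noted in [21], they also include the comonotone coupling, because $\int_u^1(q_\mu-q_\nu)\,dv\ge0$ for every $u$. We now use the classical identities
$$
\begin{aligned}
\mathbb E[(\alpha Y+\beta A-K)^+]&=\int_{\mathbb R}\mathbb P(\beta A>r,\ \alpha Y>K-r)\,dr,\\
\mathbb E[(\alpha Y-\beta A-K)^+]&=\int_{\mathbb R}\mathbb P(\beta A\le r,\ \alpha Y>K+r)\,dr.
\end{aligned} \tag{13}
$$
For fixed marginals, they show that raising the joint survival function raises $\alpha Y+\beta A$ and lowers $\alpha Y-\beta A$ in convex order. The comonotone coupling has the largest survival function. By Lemma 5.2, the survival function of every dispersive coupling dominates that of a martingale coupling. All four assertions follow. ∎

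### 5.2 The lower bound given two maturities

Let $n=2$, $\beta=t_1/t_2$ and $\alpha=1-\beta$, so that $\bar A=\beta A_1+\alpha A_2$. Call a model *simple* if it is constant on $(0,t_1)$ and on $[t_1,t_2)$. Late transport is the simple model that equals $s_0$ on $(0,t_1)$.

**Theorem 5.3.** *For every model there is a simple model whose average is smaller in convex order. Hence, for every convex $f$,*
$$
\inf_{\text{models}}\mathbb E[f(\bar A)]=\inf\big\{\mathbb E[f(\beta M+\alpha Y)]:\ Y\sim\mu_1,\ \mathbb E[Y|M]=M\big\}. \tag{14}
$$

*Proof.* Conditioning at time $t_1$ gives $\beta A_1+\alpha Y_1\le_{cx}\bar A$. The pair $(A_1,Y_1)$ is dispersive, so Lemma 5.2 and (13) provide a martingale pair $(M,Y)$ with $Y\sim\mu_1$ and $\beta M+\alpha Y\le_{cx}\beta A_1+\alpha Y_1$.

Any martingale pair with $Y\sim\mu_1$ defines a simple model with average $\beta M+\alpha Y$. It equals $M$ on $(0,t_1)$ and $Y$ on $[t_1,t_2)$, and at $t_2$ it moves to $\mu_2$ by a martingale kernel, which exists by Strassen's theorem [20]. ∎

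*Remark 5.4.* Convexity cannot be dropped. Let $\mu_1=\mu_2=\frac12(\delta_{-1}+\delta_1)$ and $f(x)=\big||x|-\alpha-\beta\vartheta\big|$ with $\vartheta\in(0,1)$. Example 3.3 gives the price $0$. For a simple model the price is $\mathbb E[g(M)]$, where
$$
g(v)=\tfrac{1+v}2f(\beta v+\alpha)+\tfrac{1-v}2f(\beta v-\alpha).
$$
This function is continuous and strictly positive on $[-1,1]$.

### 5.3 When late transport is optimal

We now specialise to the straddle, which by put–call parity also covers calls and puts. The perturbation in the next proof is in the spirit of the pooling arguments of Rayo and Segal [16].

**Proposition 5.5.** *Let $\alpha,\beta>0$, $K\in\mathbb R$ and $y^*=(K-\beta s_0)/\alpha$. Among martingale pairs with $Y\sim\mu_1$, the choice $M=s_0$ minimises $\mathbb E|\beta M+\alpha Y-K|$ if and only if one of the following holds:*

*(a) $\mu_1$ charges at most one of $(-\infty,y^*)$ and $(y^*,\infty)$;*

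*(b) the restriction of $\mu_1$ to each of these half-lines is a single atom.*

*Proof.* In both cases there is an increasing affine function $\sigma$ such that $|\sigma(y)|\le1$ and $\sigma(y)(y-y^*)=|y-y^*|$ for $\mu_1$-almost every $y$. Therefore
$$
\mathbb E|\beta M+\alpha Y-K|\ge\alpha\,\mathbb E|Y-y^*|+\beta\,\mathbb E[\sigma(Y)(M-s_0)].
$$
The first term on the right is the value at $M=s_0$. In case (a), $\sigma$ can be taken constant and the second term vanishes. In case (b), $Y$ is bounded and the second term equals $\beta\sigma'\operatorname{Var}M\ge0$.

Suppose now that neither case holds. Then $\mu_1$ charges both half-lines, and its support has at least two points in one of them. It also charges both $(-\infty,s_0)\setminus\{y^*\}$ and $(s_0,\infty)\setminus\{y^*\}$. We can therefore choose a measure $\eta\le\mu_1$ with barycentre $s_0$ whose support is compact, avoids $y^*$, meets both half-lines and has at least two points in one of them.

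Let $\sigma(y)=\operatorname{sign}(y-y^*)$. The functions $1$, $y$ and $\sigma$ are linearly independent in $L^2(\eta)$, so their span contains a function $g$ with
$$
\int g\,d\eta=0,\qquad\int y\,g\,d\eta=\eta(\mathbb R),\qquad\int\sigma g\,d\eta=-1.
$$
For small $\varepsilon>0$, the measures $\eta_\pm=\frac12(1\pm\varepsilon g)\eta$ are positive and have barycentres $s_0\pm\varepsilon$. Thus
$$
\delta_{s_0+\varepsilon}\otimes\eta_++\delta_{s_0-\varepsilon}\otimes\eta_-+\delta_{s_0}\otimes(\mu_1-\eta)
$$
is the law of a martingale pair. For small $\varepsilon$, the shift by $\pm\beta\varepsilon$ does not change the sign of $\alpha(y-y^*)$ on the support of $\eta$. The value of this pair therefore differs from that of $M=s_0$ by $\beta\varepsilon\int\sigma\,d(\eta_+-\eta_-)=-\beta\varepsilon^2<0$. ∎

Late transport is thus rarely optimal. At the money it gives the price $\alpha\,\mathbb E|S_{t_1}-s_0|$. The next result shows that this exceeds the lower bound by a factor of at most $1+t_1/t_2$, and that this factor is sharp.

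**Proposition 5.6.** *In every model and for every strike $K$,*
$$
\mathbb E|\bar A-K|\ \ge\ \frac{t_2-t_1}{t_2+t_1}\;\mathbb E|S_{t_1}-K|.
$$
*No larger constant is valid for all marginals, even when $K=s_0$.*

*Proof.* By translation we may assume $K=0$. The constant is $\gamma=\alpha/(1+\beta)$, and
$$
|\beta a+\alpha y|\ge\gamma|y|+\beta\gamma\operatorname{sign}(a)\,(y-a),\qquad a,y\in\mathbb R.
$$
Indeed, for $a>0$ the right-hand side equals $\alpha y-\beta\gamma a$ if $y\ge0$, and $-\gamma(\beta a+\alpha y)$ if $y<0$. The case $a<0$ is symmetric, and the case $a=0$ follows from $\gamma\le\alpha$. Apply this to $(A_1,Y_1)$, and use (3) together with $\beta A_1+\alpha Y_1\le_{cx}\bar A$.

For sharpness, take $s_0=0$. Let $\xi$ be a symmetric sign and let $N$ be an independent Bernoulli variable with parameter $p\in(0,1)$. Then $M=\alpha\xi$ and $Y=\xi(N/p-\beta)$ form a martingale pair, with $\mathbb E|\beta M+\alpha Y|=\alpha$ and $\mathbb E|Y|=1+\beta-2p\beta$. Let $p\downarrow0$. ∎

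**Example 5.7 (The Asian straddle of [8]).** The reduction (14) is also exact in discrete time. Suppose that $T\ge2$ and that only $\mu_T$ is given. Write $\sum_{t=0}^TS_t=s_0+(T-1)A+S_T$, where $A$ is the mean of $S_1,\dots,S_{T-1}$. The pair $(A,S_T)$ is dispersive. By Lemma 5.2 and (13), models with $S_1=\dots=S_{T-1}$ suffice for the lower bound of any convex function of the mean.

In [8, Section 5.5], $T=11$, $s_0=K=30$, and $\mu_{11}$ is uniform on $41$ equally spaced points of $[25,35]$. The computed solution is interpreted there as a late transport, whose price is $105/492\approx0.213$. Since $S_{11}$ has positive weight in the mean, Proposition 5.5 shows that late transport is not optimal.

A cheaper model on the same grid is as follows. Let
$$
C=\{-3.5,\,-3.25,\,-3,\,-2.75,\,4.5,\,4.75,\,5\},
$$
a set with mean $0.25$. For $1\le t\le10$, put $S_t=30.25$ if $S_{11}-30\in C$, put $S_t=29.75$ if $S_{11}-30\in-C$, and put $S_t=30$ otherwise. This is a martingale. Compared with late transport, $|\sum_tS_t-360|$ falls by $2.5$ at eight atoms and rises by $2.5$ at six. The price is therefore $100/492\approx0.203$.

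Once the constraint $\mu_4=\frac12(\delta_{29}+\delta_{31})$ is added, late transport is exactly optimal. Conditioning at time $4$, Lemma 5.2 and case (b) of Proposition 5.5 give $\mathbb E|\sum_tS_t-360|\ge8$. Late transport attains this bound, because $7(S_4-30)+(S_{11}-30)$ always has the sign of $S_4-30$. The robust price is thus $2/3$. The late transport to $\mu_4$ observed in [8] is explained by $\mu_4$ having only two atoms.

## 6 Summary and future work

Barycentre dispersion, together with equality of the means, is the only restriction that the martingale property places on the joint law of the average and the terminal value. This removes the intermediate time steps from the robust pricing of Asian options, and it reduces the convex lower bound for two maturities to a transport problem with one free marginal.

We have not solved the static problem (14) in closed form; it belongs to the class of problems studied by Corrao, Kolotilin and Wolitzky [5]. With three or more maturities, Theorem 3.4 still applies, but we do not know whether convex payoffs then require jumps strictly between the maturities. It also remains to describe the attainable laws exactly for a fixed number of monitoring dates, and for several assets.

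## Appendix: Additional proofs

*Proof of Lemma 3.2.* (a) The function $a$ is bounded and locally Lipschitz on $(0,1]$, with $a_t'=(s_t-a_t)/t$ almost everywhere. Hence $\theta_t'=h(a_t)+h'(a_t)(s_t-a_t)$ is bounded, and $\theta_t\to0$ as $t\downarrow0$. Moreover,
$$
\frac d{dt}\big[\theta_t(s_1-a_t)\big]=\theta_t'(s_1-a_t)-h(a_t)(s_t-a_t)=\theta_t'(s_1-s_t)+h'(a_t)(s_t-a_t)^2 .
$$
Integrating over $(0,1)$ gives (5).

(b) We may assume that the filtration satisfies the usual conditions. Write $A=\int_0^1S_t\,dt$. Let $E\in\mathcal G$, and let $h$ be bounded and increasing with a bounded continuous derivative. If $S$ is bounded, then $\theta'$ is bounded and adapted, so $\mathbb E[\chi_E\,\theta_t'(S_1-S_t)]=0$. By (5),
$$
\mathbb E[\chi_E\,h(A)(S_1-A)]\ge0 .
$$

For general $S$, apply this to the càdlàg martingales closed by $(S_1\wedge N)\vee(-N)$. Their averages and terminal values converge in $L^1$ to $A$ and $S_1$ as $N\to\infty$, so the inequality persists.

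By dominated convergence it extends to $h=\chi_{[k,\infty)}$. Taking $h=\pm1$ and all rational $k$ shows that the conditional law almost surely satisfies (1) for rational $k$. The remaining values of $k$ follow by approximation from below. ∎

*Proof of Theorem 4.1.* In every model, $Z_n$ takes values in $I^{2n+1}$. For a family $w=(\lambda_i,\Delta_i,h_i)$ with the stated regularity and monotonicity, but not necessarily satisfying (11), let $\Gamma_w$ denote the left-hand side of (11). For a probability measure $\pi$ on $I^{2n+1}$, put
$$
\mathcal L(\pi,w)=\int(\phi-\Gamma_w)\,d\pi+\sum_i\int\lambda_i\,d\mu_i .
$$

If $\pi$ satisfies (10), then $\sup_w\mathcal L(\pi,w)=\int\phi\,d\pi$, by the conditional form of (3). Otherwise the supremum is infinite. Indeed, a violated constraint is detected by some $\lambda_i$, by some $\Delta_i$, or by a product $h_i(z,a)=g(z)h(a)$ with $g\ge0$ continuous and $h$ smooth and increasing, and that function can be scaled.

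By Theorem 3.4, $P(\phi)=\inf_\pi\sup_w\mathcal L(\pi,w)$. The measures $\pi$ form a weakly compact convex set, and $\mathcal L$ is affine and lower semi-continuous in $\pi$, so the infimum is attained. The families $w$ form a convex cone, on which $\mathcal L$ is affine and continuous for the supremum norm. Sion's minimax theorem [18] therefore gives
$$
P(\phi)=\sup_w\Big(\sum_i\int\lambda_i\,d\mu_i+\min_{I^{2n+1}}(\phi-\Gamma_w)\Big).
$$
Absorbing the minimum into $\lambda_0$ yields the stated duality.

Finally, rescale the $i$-th period to $[0,1]$. The second term in (12) is then the function $\theta$ of Lemma 3.2(a), with $h=h_i(Z_{i-1},\cdot)$. Its gains are
$$
\theta_1s_1-\int_0^1\theta_t's_t\,dt=\int_0^1\theta_t'(s_1-s_t)\,dt .
$$
By (5) and $h'\ge0$, they are at most $h_i(Z_{i-1},A_i)(Y_i-A_i)$. The subhedging property now follows from (11). ∎

*Proof of Proposition 4.2.* The first inequality holds because discrete models are models. Given any model $S$, the process $S_{\lfloor t\rfloor}$ is a discrete model with the same values $Y_i$. Its averages $A_i^d$ satisfy
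$$
L_i(A_i-A_i^d)=\sum_{j=t_{i-1}}^{t_i-1}\xi_j,\qquad\xi_j=\int_j^{j+1}(S_t-S_j)\,dt.
$$
The $\xi_j$ are martingale differences, and $\mathbb E[\xi_j^2]\le\mathbb E[(S_{j+1}-S_j)^2]$. Hence $L_i^2\,\mathbb E[(A_i-A_i^d)^2]\le\operatorname{Var}\mu_i-\operatorname{Var}\mu_{i-1}$. The Lipschitz property of $\phi$ and the Cauchy–Schwarz inequality complete the proof. ∎

*Proof of Lemma 5.2.* Suppose first that $(A,Y)$ has finite support, and let $a_1<\dots<a_p$ be the values of $A$. Consider the dispersive laws that have the same marginals and whose survival function is at most that of $(A,Y)$. They form a non-empty compact set. Let $\pi$ minimise $\int ay\,d\pi$ over this set, and put
$$
D_0=0,\qquad D_j=\int(y-a)\chi_{\{a>a_j\}}\,d\pi,\quad1\le j\le p.
$$
Then $D_j\ge0$, $D_p=0$ and $\int(y-a)\chi_{\{a=a_j\}}\,d\pi=D_{j-1}-D_j$. It suffices to show that every $D_j$ vanishes.

If not, let $i$ be the first index with $D_i>0$, and let $l$ be the first index after $i$ with $D_l=0$. Since $D_{i-1}-D_i<0<D_{l-1}-D_l$, the law $\pi$ has atoms $(a_i,y)$ and $(a_l,y')$ with $y<a_i<a_l<y'$. Move a mass $\varepsilon$ from each of these atoms to $(a_i,y')$ and $(a_l,y)$, respectively.

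This preserves the marginals and does not raise the survival function. It lowers $D_i,\dots,D_{l-1}$ by $\varepsilon(y'-y)$ and leaves the other $D_j$ unchanged, so the new law is dispersive for small $\varepsilon$. But it lowers $\int ay\,d\pi$ by $\varepsilon(a_l-a_i)(y'-y)>0$, a contradiction.

In general, take refining finite partitions of $\mathbb R$ into intervals which together generate the Borel sets. Let $A_N$ be the conditional expectation of $A$ given its cell in the $N$-th partition. Let $Y_N$ be the conditional expectation of $Y$ given the cells of both $A$ and $Y$. Each event $\{A_N\ge k\}$ is almost surely of the form $\{A\in B\}$, where $B$ is an upper set and a union of cells. Hence $(A_N,Y_N)$ is dispersive. It converges to $(A,Y)$ in $L^1$.

The martingale couplings provided by the finite case have uniformly integrable marginals. A subsequence therefore converges weakly to a martingale coupling of the laws of $A$ and $Y$. The inequality between the survival functions passes to the limit whenever $a$ is not an atom of $A$ and $y$ is not an atom of $Y$. It extends to all $(a,y)$ by right-continuity. ∎
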